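# The Persuasion Duality Without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dworczak and Kolotilin (2024) proved that the dual of a Bayesian persuasion problem has a solution whenever the objective is Lipschitz. We determine exactly how far this modulus of continuity can be relaxed. For any compact metric state space, prior, and concave modulus, an explicit integral test is necessary and sufficient for every objective with that modulus to have a continuous optimal price function. For a uniform prior in $d$ dimensions, the critical Hölder exponent is $d/(d+1)$. Sufficiency extends to discontinuous objectives that satisfy a Slater-type condition.

In moment persuasion, a one-sided condition at the boundary yields a convex Lipschitz price in every dimension. For a broad class of priors, no modulus is needed: every continuous objective has a continuous convex price, and every bounded upper semi-continuous objective has a bounded one, with a sharp bound.

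## 1 Introduction

In the model of Kamenica and Gentzkow (2011), a Sender splits a prior into posterior beliefs to maximize an expected payoff. With many states, such problems are often solved by finding prices for states that certify optimality (Kolotilin, 2018; Dworczak and Martini, 2019; Kolotilin, Corrao, and Wolitzky, 2023). Dworczak and Kolotilin (2024), henceforth DK, prove that such prices exist if the objective is Lipschitz in the Kantorovich–Rubinstein distance. This assumption excludes the jumps caused by a finite action set, as well as entropy terms and standard deviations.

We first characterize all moduli of continuity that can replace the Lipschitz one (Section 3). The answer depends on the prior through the mass it gives to small balls. Theorem 1 gives necessary and sufficient conditions for bounded prices and for continuous prices, along with an estimate that is sharp up to a universal factor. DK's strong duality theorem is the case of a linear modulus. Theorem 2 extends sufficiency to discontinuous objectives. In particular, it gives DK's conclusion, a Lipschitz price, under a strictly weaker hypothesis.

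We then turn to objectives that depend on a vector of posterior means (Section 4). Theorem 3 shows that, for a Lipschitz price, it is enough to control the objective along segments leading inward from the boundary. Theorem 4 removes all quantitative regularity assumptions when the prior is *balanced*, as is any density bounded above and away from zero on a convex body. Section 5 applies both results to a model with finitely many actions and an entropy term.

The closest general results beyond DK come from weak optimal transport. Beiglböck, Pammer, Riess, and Schrott (2025) prove dual attainment under a growth condition and a mild continuity condition, and Pramenković (2025) shows when the potential can be taken convex. Their potentials are integrable and may take infinite values. We ask when prices are bounded or continuous, and we show that both properties can fail for continuous objectives. Continuity matters because it makes complementary slackness hold on the entire support of an optimal signal, which is the form used in DK's structural analysis. Other related work is discussed next to the relevant results.

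## 2 Model

The state space $(\Omega,\rho)$ is a compact metric space with diameter $D>0$, and $B(x,r)$ denotes a closed ball. We write $\mu(f)=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$. The set $\Delta(\Omega)$ of Borel probability measures is compact under the Kantorovich–Rubinstein distance
$$W(\mu,\eta)=\sup\{\mu(f)-\eta(f): f\text{ is 1-Lipschitz}\}\le D.$$

An *objective* is a bounded upper semi-continuous function $V:\Delta(\Omega)\to\mathbb R$. Given a prior $\mu_0$, a *signal* is a distribution $\tau\in\Delta(\Delta(\Omega))$ with $\int\mu\,d\tau(\mu)=\mu_0$. The value of persuasion is
$$\widehat V(\mu_0)=\sup_\tau\int V\,d\tau. \tag{P}$$

A *price* is a **bounded** Borel function $p:\Omega\to\mathbb R$. It is *feasible* if $\mu(p)\ge V(\mu)$ for every $\mu\in\Delta(\Omega)$. It is *optimal* if it is feasible and $\mu_0(p)=\widehat V(\mu_0)$.

We use one result from DK, their Theorem 2: for every objective, the supremum in (P) is attained and
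$$\widehat V(\mu_0)=\inf\{\mu_0(p):p\text{ is feasible and Lipschitz}\}. \tag{D}$$

For any feasible price and any signal, $\mu_0(p)-\int V\,d\tau=\int(\mu(p)-V(\mu))\,d\tau\ge0$. Hence, given an optimal price $p$, a signal $\tau$ is optimal if and only if
$$V(\mu)=\mu(p)\quad\text{for }\tau\text{-almost all }\mu. \tag{CS}$$
If $p$ is continuous, the equality defines a closed set of beliefs, so it holds throughout $\operatorname{supp}\tau$.

A *modulus* is a continuous, concave, non-decreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. Its right derivative is $\phi'$, and $\phi'(0)=\infty$ is allowed. The objective *has modulus $\phi$* if $|V(\mu)-V(\eta)|\le\phi(W(\mu,\eta))$ for all $\mu,\eta$. Every continuous objective has some modulus.

## 3 Duality

The prior enters our conditions through
$$m_x(r)=\mu_0(B(x,r)),\qquad M_x(r)=\int_0^r m_x(u)\,du=\int_\Omega(r-\rho(x,z))^+\,d\mu_0(z).$$
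Thus $M_x(r)$ is the cost, under the prior, of raising prices by a cone of unit slope and radius $r$ centered at $x$. Define
$$I(x,\delta)=\int_0^\delta\phi'(M_x(r))\,dr .$$

**Theorem 1 (Integral Test).** *Fix a prior $\mu_0$ and a modulus $\phi$.*

1. *Every objective with modulus $\phi$ has an optimal price if and only if*
$$\sup_{x\in\Omega}I(x,D)<\infty. \tag{B}$$
2. *Every objective with modulus $\phi$ has a continuous optimal price if and only if*
$$\lim_{\delta\downarrow0}\,\sup_{x\in\Omega}I(x,\delta)=0. \tag{U}$$
3. *Under (B), the optimal price can be chosen so that*
$$p(x)-p(y)\le 6\,I(x,\rho(x,y))\quad\text{for all }x,y. \tag{3.1}$$
*If (B) holds and $\mu_0$ has full support, then for each $x$ there is an objective with modulus $\phi$ whose only continuous optimal price satisfies $p(x)-p(y)=\frac12I(x,\rho(x,y))$ for all $y$.*

*Proof.* See Appendix A.2.

For intuition, consider cutting all slopes of a feasible price down to $L$. Feasibility is restored by adding the constant $\sup_t\{\phi(t)-Lt\}$. On the other hand, removing a peak of radius $r$ at $x$ saves about $M_x(r)$ per unit of slope. The two effects offset each other at the margin when $L=\phi'(M_x(r))$. Integrating this slope gives $I$.

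Conditions (B) and (U) resemble the majorizing-measure criteria of Fernique and Talagrand for bounded and continuous Gaussian processes (Talagrand, 1987), although our proof does not use that theory.

When $\phi(t)=Lt$, we have $I(x,\delta)=L\delta$ for every prior, which gives DK's Corollary 2. When $\phi'(0)=\infty$, the ratio $I(x,\delta)/\delta\ge\phi'(\delta)$ is unbounded, so part 3 shows that non-Lipschitz prices must in general be admitted.

**Corollary 1 (Hölder Objectives).** *Let $d>0$ and $\alpha\in(0,1]$. Suppose $m_x(r)/r^d$ is bounded above and away from zero over $x\in\Omega$ and $r\in(0,D]$.*

1. *If $\alpha>d/(d+1)$, every $\alpha$-Hölder objective has an optimal price that is Hölder with exponent $(d+1)\alpha-d$. This exponent cannot be improved.*
2. *If $\alpha\le d/(d+1)$, some $\alpha$-Hölder objective has no optimal price.*

*Proof.* For $\phi(t)=t^\alpha$, the integrand $\phi'(M_x(r))$ is comparable to $r^{-(d+1)(1-\alpha)}$, uniformly in $x$. The hypothesis implies that $\mu_0$ has full support and that $\Omega$ has no isolated points. Apply Theorem 1. ∎

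The next result explains why a weaker modulus requires an assumption on the prior.

**Corollary 2.** *If $\Omega$ is infinite and $\phi'(0)=\infty$, there are a full-support prior and an objective with modulus $\phi$ that has no optimal price.*

*Proof.* See Appendix A.3.

Discontinuities arise when a small change in beliefs makes the Receiver abandon an action. The Sender can often repair this by mixing in a small amount of a belief at which that action is strictly optimal. The next theorem formalizes this Slater-type idea.

**Theorem 2 (Discontinuous Objectives).** *Suppose (B) holds. Suppose also that there is $K\ge1$ such that, for all $\mu,\eta\in\Delta(\Omega)$, some $s\in[0,1]$ and $\nu\in\Delta(\Omega)$ satisfy*
$$s\le K\phi(W(\mu,\eta)),\qquad \nu\le K\mu_0,\qquad V((1-s)\eta+s\nu)\ge V(\mu)-K\phi(W(\mu,\eta)). \tag{S}$$
*Put $K'=K+K^2\operatorname{osc}V$. Then some optimal price satisfies $p(x)-p(y)\le6K'I(x,\rho(x,y))$ for all $x,y$. If $\phi(t)=t$, then (B) is automatic and there is a $K'$-Lipschitz optimal price.*

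*Proof.* See Appendix A.4.

Lipschitz objectives satisfy (S) with $\phi(t)=t$ and $s=0$. The next section gives discontinuous examples.

## 4 Moment persuasion

### 4.1 Formulation

Let $\Omega=X\subset\mathbb R^N$ be a *convex body*, that is, a compact convex set with non-empty interior, with the Euclidean metric. Assume that $X$ is the convex hull of $\operatorname{supp}\mu_0$; the support itself need not be convex. Write $\bar\mu$ for the mean of $\mu$. The objective is $V(\mu)=v(\bar\mu)$, where $v:X\to\mathbb R$ is bounded and upper semi-continuous.

Every feasible price majorizes $v$. Conversely, by Jensen's inequality, every convex price that majorizes $v$ is feasible. If $q$ is continuous and feasible, its convex envelope
$$\check q(x)=\min\{\mu(q):\bar\mu=x\}$$
is convex and lower semi-continuous, and $v\le\check q\le q$.

### 4.2 Lipschitz prices for moments

**Theorem 3.** *Suppose there are a compact set $Z\subset\operatorname{int}X$ and a constant $A$ such that each $x\in X$ has some $z\in Z$ with*
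$$v((1-s)x+sz)\ge v(x)-As\quad\text{for all }s\in[0,1]. \tag{R}$$
*Then there is a convex Lipschitz optimal price.*

*Proof.* See Appendix A.5.

Condition (R) imposes nothing at points of $Z$, where one can take $z=x$. It holds in each of the following cases.

- **(a)** The function $v$ is Lipschitz on a neighborhood of $\partial X$ in $X$. Let $Z$ be the set of points at distance at least $\epsilon$ from $\partial X$, for small $\epsilon$, and let $z$ be the point of $Z$ nearest to $x$.
- **(b)** We have $v(x)=\max\{v_a(x):x\in X_a\}$, where finitely many closed convex sets $X_a\subset X$ cover $X$, each meets $\operatorname{int}X$, and each $v_a$ is Lipschitz. Let $Z$ contain one point of each $X_a\cap\operatorname{int}X$.
- **(c)** The function $v$ is the sum of a function satisfying (R) and a continuous concave function.

For $N=1$, Dworczak and Martini (2019) allow finitely many jumps, and Dizdar and Kováč (2020) need a Lipschitz-type condition only near the endpoints. DK's Theorem 5 covers every $N$ but requires $v$ to be Lipschitz on all of $X$. Cases (a) and (b) carry the one-dimensional freedom to all dimensions.

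### 4.3 Continuous prices for moments

Suppose now that $\mu_0$ has a density and full support on $X$. For $\kappa\ge1$, call $\mu_0$ *$\kappa$-balanced* if
$$\max_C\ell\le\kappa\,\mathbb E_{\mu_0}[\ell\mid C]$$
for every convex body $C\subset X$ and every affine function $\ell$ that is non-negative on $C$. In words, the mean of a convex pool of states is never too close to the edge of that pool.

**Proposition 1.** *Suppose there are $c>0$ and $m\ge0$ such that the density $f$ satisfies $f((1-s)x+sy)\ge cs^mf(y)$ for all $x,y\in X$ and $s\in(0,1)$. Then $\mu_0$ is $\kappa$-balanced with $\kappa=(N+m+1)/c$.*

*Proof.* Let $x$ maximize $\ell$ on $C$. On the set $(1-s)x+sC\subset C$, we have $\ell\ge(1-s)\ell(x)$. By a change of variables, this set has mass at least $cs^{N+m}\mu_0(C)$. Hence $\mathbb E_{\mu_0}[\ell\mid C]\ge\ell(x)\int_0^1cs^{N+m}\,ds$. ∎

For the uniform prior, $\kappa=N+1$; this is the classical Minkowski–Radon inequality for centroids. A density bounded above and away from zero gives $\kappa=(N+1)\sup f/\inf f$. Balancedness is a relative of the doubling conditions used in the regularity theory of optimal transport (Caffarelli, 1992; Jhaveri and Savin, 2021).

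**Theorem 4.** *Let $\mu_0$ be $\kappa$-balanced, and put $\theta=1/\kappa$.*

1. *Every bounded upper semi-continuous $v$ has a convex optimal price with $\operatorname{osc}p\le\kappa\operatorname{osc}v$.*
2. *This price can be chosen continuous if each $x\in\partial X$ has some $z\in\operatorname{int}X$ with $\limsup_{s\downarrow0}v((1-s)x+sz)=v(x)$.*
3. *If $v$ is continuous, the price can be chosen so that, for all $x,y\in X$,*
$$p(x)-p(y)\le\kappa\max_{z\in X}\big\{v(\theta x+(1-\theta)z)-v(\theta y+(1-\theta)z)\big\}. \tag{4.1}$$
*In particular, if $v$ has modulus $\phi$, then $p$ has modulus $t\mapsto\kappa\phi(t/\kappa)$.*

Inequality (4.1) bounds the price difference between two states by the gain, per unit of mass, from substituting one for the other in a share $\theta$ of a pool. It preserves Lipschitz constants exactly. It also preserves every Hölder exponent, in contrast to Corollary 1.

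The proof approximates $v$ by step functions, whose optimal prices are piecewise affine. Such prices split the problem into convex cells, a decomposition also used by Kleiner, Moldovanu, Strack, and Whitmeyer (2024). The main step shows that each state in the interior of a cell makes up a share $\theta$ of some mean in that cell at which the price touches the objective.

Wang (2026) uses convex majorants as sufficient certificates for upper semi-continuous objectives. Theorems 3 and 4 give conditions under which such a certificate exists on $X$.

The constant in Theorem 4 is the best one that holds for all conditional priors on convex bodies, and balancedness cannot simply be dropped.

**Proposition 2.**

1. *Let $\mu_0$ have a density and full support, and let $\kappa\ge1$. Suppose that, for every convex body $C\subset X$ and every continuous $v$ on $C$, the problem with state space $C$ and prior $\mu_0(\cdot\mid C)$ has an optimal price with $\operatorname{osc}p\le\kappa\operatorname{osc}v$. Then $\mu_0$ is $\kappa$-balanced.*
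2. *Let $X$ be the unit ball with $N\ge2$, and let $\phi'(0)=\infty$. There are a prior with a bounded, strictly positive density and a function $v$ with modulus $\phi$ that has no optimal price.*

Theorem 4 and Proposition 2 are proved in Appendices A.6 and A.7.

## 5 Application: Finite Actions and Entropy

Consider the setting, suggested by DK, in which a primitive state takes $N+1$ values and the Sender is imperfectly informed about it. Her belief lies in the simplex $X$ and has distribution $\mu_0$.

Let the Receiver have finitely many actions, each optimal at some interior belief, and let him break ties in the Sender's favor. Both players maximize expected utility, so the Sender's payoff $u$ from the action has form (b) above. Let
$$v(x)=u(x)+c\,\mathcal H(x),\qquad \mathcal H(x)=-\sum_{i=0}^N x_i\log x_i .$$
A positive $c$ is a cost of revealing information. A negative $c$ is a reward under the logarithmic scoring rule. In general, neither term is Lipschitz.

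**Proposition 3.** *If $c\ge0$, there is a convex Lipschitz optimal price for every prior whose support has convex hull $X$. If $\mu_0$ is Dirichlet with parameters $a_0,\dots,a_N\ge1$, then for every $c\in\mathbb R$ there is a continuous convex optimal price with $\operatorname{osc}p\le(\sum_ia_i)\operatorname{osc}v$.*

*Proof.* The first claim follows from Theorem 3 and cases (b) and (c).

The Dirichlet density satisfies $f((1-s)x+sy)\ge s^mf(y)$ with $m=\sum_i(a_i-1)$, so Proposition 1 gives $\kappa=\sum_ia_i$. The function $u$ satisfies (R), and hence the hypothesis of Theorem 4(2). Adding the continuous function $c\mathcal H$ preserves that hypothesis. ∎

In either case, a signal is optimal exactly when $v(\bar\mu)=p(\bar\mu)=\mu(p)$ for every posterior in its support.

For $c<0$, the price need not be Lipschitz. If $u=0$, full disclosure is optimal, and under a Dirichlet prior the only continuous optimal price is $c\mathcal H$.

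## 6 Concluding remarks

**Individual objectives.** Theorem 1 is exact for the class of objectives with a given modulus. A particular objective can have an optimal price when the test fails. For individual objectives, conditions (S) and (R) are sufficient, and we do not claim that they are necessary.

**Individual priors.** Balancedness passes to conditional priors on convex bodies, so Theorem 4 and Proposition 2(1) together characterize it. We have not characterized the individual priors under which every continuous function of the posterior mean has a continuous optimal price.

## A Appendix: Proofs

### A.1 Preliminaries

The first two lemmas use standard devices: Lipschitz minorants (see Villani, 2009) and limits of convex combinations (as in Beiglböck et al., 2025).

For a price $p$ and $L\ge0$, let
$$p_L(x)=\inf_y\{p(y)+L\rho(x,y)\}.$$
This function is $L$-Lipschitz and lies below $p$. It equals $p$ if $p$ is $L$-Lipschitz.

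**Lemma 1.** *For every $\mu$, we have $\mu(p_L)\ge\inf_\eta\{\eta(p)+LW(\mu,\eta)\}$.*

*Proof.* Fix $\epsilon>0$. The open sets $U_y=\{x:p(y)+L\rho(x,y)<p_L(x)+\epsilon\}$ cover $\Omega$. A finite subcover gives a Borel map $T$ with $x\in U_{T(x)}$ for all $x$. Let $\eta$ be the law of $T$ under $\mu$. Then $W(\mu,\eta)\le\int\rho(x,T(x))\,d\mu$, so $\eta(p)+LW(\mu,\eta)\le\mu(p_L)+\epsilon$. ∎

**Lemma 2.** *Let $p^n$ be feasible prices with $\mu_0(p^n)\to\widehat V(\mu_0)$. Suppose $p^n(x)-p^n(y)\le F(x,y)+\epsilon_n$ for all $x,y$, where $F$ is bounded and $\epsilon_n\to0$. Then some optimal price satisfies $p(x)-p(y)\le F(x,y)$ for all $x,y$. In moment persuasion, it is convex if every $p^n$ is convex.*

*Proof.* The sequence is uniformly bounded. By weak compactness in $L^2(\mu_0)$ and Mazur's lemma, there are finite convex combinations $\tilde p^n$ of $p^n,p^{n+1},\dots$ that converge $\mu_0$-almost everywhere. Define $p=\limsup_n\tilde p^n$ at every point.

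Fatou's lemma gives $\mu(p)\ge\limsup_n\mu(\tilde p^n)\ge V(\mu)$ for every $\mu$. Dominated convergence gives $\mu_0(p)=\widehat V(\mu_0)$. The bound on increments and convexity both pass to convex combinations and to upper limits. ∎

**Lemma 3.** *Let $p$ be feasible with $\eta(p)=V(\eta)$. Suppose there are $q\in L^1(\eta)$ and $c>1$ such that $V(\mu)=\mu(q)$ for all beliefs $\mu\le c\eta$. Then $p=q$ $\eta$-almost everywhere.*

*Proof.* We have $\eta(p-q)=0$. For bounded Borel $g$ and small $|t|$, the measure $\mu=(1+t(g-\eta(g)))\eta$ is a belief with $\mu\le c\eta$. Therefore $0\le\mu(p-q)=t\,\eta(g(p-q))$. Both signs of $t$ are allowed, and $g$ is arbitrary. ∎

### A.2 Proof of Theorem 1

We prove sufficiency under a hypothesis that will also cover Theorem 2:
$$V(\mu)\le\eta(p)+\phi(W(\mu,\eta))\quad\text{for all }\mu,\eta\text{ and all feasible }p\text{ with }\mu_0(p)\le\sup V. \tag{H}$$
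Every objective with modulus $\phi$ satisfies (H).

Put $\phi^*(L)=\sup_{t\ge0}\{\phi(t)-Lt\}\in[0,\infty]$. By (H) and Lemma 1, whenever $\phi^*(L)$ is finite,
$$p\text{ feasible and }\mu_0(p)\le\sup V\quad\Longrightarrow\quad p_L+\phi^*(L)\text{ feasible}. \tag{A.1}$$

**Lemma 4.** *Under (H) and (B), some optimal price satisfies (3.1).*

*Proof. Step 1: restricted minimizers.* By the Arzelà–Ascoli theorem, some $p^n$ minimizes $\mu_0(p)$ among feasible $n$-Lipschitz prices. The constant $\sup V$ is a competitor, so $\mu_0(p^n)\le\sup V$. By (D), $\mu_0(p^n)\to\widehat V(\mu_0)$.

If $L=\phi'(0)\le n$, then $\phi^*(L)=0$, and (A.1) lets us replace $p^n$ by $(p^n)_L$. We may therefore assume that $p^n$ is $L_n$-Lipschitz, where $L_n=\min\{n,\phi'(0)\}$.

Write $p=p^n$. By Lemma 2, it suffices to prove (3.1) for $p$. We have
$$\mu_0(p-p_L)\le\phi^*(L)\quad\text{for all }L\ge0. \tag{A.2}$$
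For $L\le n$, this follows from (A.1) and minimality. For $L>n$, the left side is zero.

*Step 2: a radial lower bound.* Fix $x$ and define
$$G(r)=\sup_{L\ge0}\{p_L(x)-Lr\},\qquad r\ge0.$$
The supremum can be restricted to $L\le L_n$. Thus $G$ is convex, non-increasing, and $L_n$-Lipschitz, with $G(0)=p(x)$.

Let $z\in\Omega$ and $r=\rho(x,z)$. Since $p_L\le p$ and $p_L$ is $L$-Lipschitz, for all $s,L\ge0$,
$$p(z)\ge G(r),\qquad p_L(z)\le p_L(x)+Lr\le G(2s)+L(2s+r). \tag{A.3}$$

We claim that, if $r<s$,
$$p(z)-p_L(z)\ge G(2r)-G(2s)-6L(s-r). \tag{A.4}$$
This is immediate if the right side is non-positive. Otherwise, $G$ falls at an average rate above $3L$ on $[2r,2s]$, so convexity gives $G(r)-G(2r)\ge3Lr$. Then (A.3) yields
$$p(z)-p_L(z)\ge G(2r)-G(2s)-2L(s-r),$$
which implies (A.4).

*Step 3: integration.* Let $k(u)=-\frac{d}{du}G(2u)$, so that $0\le k\le2L_n$ almost everywhere. Integrate (A.4) over $\{z:\rho(x,z)<s\}$. By Fubini's theorem, (A.2), and $p\ge p_L$,
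$$\int_0^sk(u)m_x(u)\,du\le\phi^*(L)+6LM_x(s).$$

Let $r_0$ be the distance from $x$ to $\operatorname{supp}\mu_0$. For $s>r_0$, take $L=\phi'(6M_x(s))$. The right side becomes $\phi(6M_x(s))\le6\phi(M_x(s))$. A change of variables gives
$$\int_{r_0}^sk(u)m_x(u)\,du\le6\int_{r_0}^s\phi'(M_x(u))m_x(u)\,du. \tag{A.5}$$

We remove the weight $m_x$ as in Hardy's lemma. Fix $\delta>r_0$. For each $c>0$, the set $\{u\in(r_0,\delta):1/m_x(u)>c\}$ is empty or an interval with left endpoint $r_0$. Applying (A.5) on this interval and integrating over $c$ gives
$$\int_{r_0}^\delta k(u)\,du\le6\int_{r_0}^\delta\phi'(M_x(u))\,du.$$
On $[0,r_0]$ we have $M_x=0$, so $k\le2L_n\le6\phi'(M_x)$ there.

Hence $G(0)-G(2\delta)\le6I(x,\delta)$ for every $\delta\ge0$. Take $\delta=\rho(x,y)/2$ and use $p(y)\ge G(\rho(x,y))$ to obtain (3.1). ∎

The integrand defining $I$ is non-increasing, so $I(x,D)\le(D/\delta)I(x,\delta)$ for $0<\delta\le D$. Thus (U) implies (B). Under (U), inequality (3.1) makes the price continuous. This proves all the sufficiency claims.

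For the remaining claims, we construct objectives whose prices can be computed. For $\lambda>0$, define
$$t(\lambda)=\operatorname{Leb}\{u\in[0,D]:\phi'(u)>\lambda\},\qquad R_x(\lambda)=\operatorname{Leb}\{r\in[0,D]:\phi'(M_x(r))>\lambda\}.$$
Both sets are initial intervals, and $M_x(r)\le r$. Therefore $M_x(R_x(\lambda))\le t(\lambda)$. By Fubini's theorem, for $\delta\le D$,
$$\phi(\delta)=\int_0^\infty\min\{\delta,t(\lambda)\}\,d\lambda,\qquad I(x,\delta)=\int_0^\infty\min\{\delta,R_x(\lambda)\}\,d\lambda. \tag{A.6}$$
In particular, the non-increasing function $t$ is integrable.

**Lemma 5.** *Take at most countably many disjoint intervals $\Lambda_n\subset(0,\infty)$ and points $x_n\in\Omega$. Put*
$$q_n(z)=\int_{\Lambda_n}\big(R_{x_n}(\lambda)-\rho(x_n,z)\big)^+d\lambda,\qquad q=\sum_nq_n.$$
*There is an objective with modulus $\phi$ for which every optimal price equals $q/2$ $\mu_0$-almost everywhere. If $q$ is bounded, then $q/2$ is optimal for this objective.*

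*Proof.* For $\lambda\in\Lambda_n$, let $f_\lambda=(R_{x_n}(\lambda)-\rho(x_n,\cdot))^+$. This function is 1-Lipschitz, and $\mu_0(f_\lambda)\le t(\lambda)$. Hence $q\in L^1(\mu_0)$. Define
$$V(\mu)=\frac12\sum_n\int_{\Lambda_n}\min\{\mu(f_\lambda),2t(\lambda)\}\,d\lambda.$$
Between $\mu$ and $\eta$, the integrand changes by at most $\min\{W(\mu,\eta),2t(\lambda)\}$. By (A.6), $V$ has modulus $\phi$.

Moreover, $V(\mu)\le\mu(q)/2$, with equality when $\mu\le2\mu_0$. Therefore $\widehat V(\mu_0)=V(\mu_0)=\mu_0(q)/2$. Both claims now follow, the first by Lemma 3. ∎

*Sharpness.* Under (B), take the single interval $(0,\infty)$ and the point $x$. By (A.6), $q(y)=I(x,D)-I(x,\rho(x,y))$, which is continuous. If $\mu_0$ has full support, $q/2$ is the only continuous optimal price. This completes part 3.

*Necessity without full support.* If (B) or (U) fails, then $\phi'(0)=\infty$. Suppose some $x$ lies outside $\operatorname{supp}\mu_0$. Let $f$ be the distance to the support, and let $V(\mu)=\phi(\mu(f))$. This objective has modulus $\phi$ and value zero.

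Testing an optimal price at $(1-s)\mu_0+s\delta_x$ would give $sp(x)\ge\phi(sf(x))$ for all $s\in(0,1)$. This is impossible as $s\downarrow0$. From now on, assume full support.

*Necessity of (B).* Suppose (B) fails. Since $R_x\le D$, (A.6) gives $\sup_x\int_a^\infty R_x\,d\lambda=\infty$ for every $a$. We can therefore choose successive bounded intervals $\Lambda_n$ and points $x_n$ with $q_n(x_n)>n$.

Each $q_n$ is Lipschitz, so $q>n$ on a non-empty open set. Thus $q$ is not essentially bounded, and the objective from Lemma 5 has no optimal price.

*Necessity of (U).* Suppose there is $\epsilon>0$ with $\sup_xI(x,\delta)>2\epsilon$ for all $\delta>0$. By (A.6), $I(x,\delta)\le a\delta+\int_a^\infty R_x\,d\lambda$ for $\delta\le D$. We can therefore choose $\Lambda_n=(a_n,a_{n+1}]$, with $0<a_n\uparrow\infty$, and points $x_n$ with $q_n(x_n)>\epsilon$. Pass to a subsequence along which $x_n\to x$.

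The Lipschitz function $q_n$ vanishes outside $B(x_n,r_n)$, where $r_n=R_{x_n}(a_n)$. Since $M_{x_n}(r_n)\le t(a_n)\to0$, full support implies $r_n\to0$.

The point $x$ is not isolated. If it were, then eventually $x_n=x$, and
$$0<\epsilon\mu_0(\{x\})\le\mu_0(q_n)\le\int_{\Lambda_n}t\,d\lambda\to0.$$

We now choose points $y_j\ne x$ and increasing indices $n_j$ inductively. Write $Q_j=q_{n_1}+\dots+q_{n_j}$, $Q_0=0$, and $d_0=D$. Choose $y_j$ so that $d_j=\rho(x,y_j)\le d_{j-1}/2$ and $Q_{j-1}$ varies by at most $\epsilon/2$ on $B(x,d_j)$. Then choose $n_j$ so that $q_{n_j}$ vanishes outside $B(x,d_j/2)$. In particular, $x_{n_j}$ lies in this ball.

Apply Lemma 5 to the selected intervals and points, and suppose that $p$ is a continuous optimal price. We have $q\ge Q_j$ everywhere and $q=Q_{j-1}$ near $y_j$. By continuity and full support,
$$2p(x_{n_j})\ge Q_j(x_{n_j})>Q_{j-1}(x_{n_j})+\epsilon\ge Q_{j-1}(y_j)+\frac\epsilon2=2p(y_j)+\frac\epsilon2 .$$
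Both $x_{n_j}$ and $y_j$ converge to $x$, which contradicts continuity. ∎

### A.3 Proof of Corollary 2

Let $x$ be a non-isolated point, and let $z_1,z_2,\dots$ be dense in $\Omega\setminus\{x\}$. Since $\phi'(0)=\infty$, there is a non-decreasing function $h:(0,D]\to(0,1]$ with $\phi'(h(r))\ge1/r$.

For $k\ge2$, give $z_k$ mass $2^{-k}h(\rho(x,z_k))$, and give the remaining mass to $z_1$. This prior has full support. For $r<\min\{1,\rho(x,z_1)\}$, we have $M_x(r)\le m_x(r)\le h(r)$. Hence $I(x,D)=\infty$, and Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

Normalize $\inf V=0$. Testing feasibility at point masses shows that feasible prices are non-negative.

Let $p$ be feasible with $\mu_0(p)\le\sup V$. By (S),
$$V(\mu)\le(1-s)\eta(p)+s\nu(p)+K\phi(W(\mu,\eta))\le\eta(p)+K'\phi(W(\mu,\eta)).$$
Thus (H) holds with modulus $K'\phi$, and Lemma 4 gives the required optimal price $p$. If $\phi(t)=t$, then (A.1) shows that $p_{K'}\le p$ is feasible, and hence optimal. ∎

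### A.5 Proof of Theorem 3

Consider the means of beliefs that have a bounded density with respect to $\mu_0$. They form a convex set whose closure contains $\operatorname{supp}\mu_0$, and hence $X$. This set therefore contains $\operatorname{int}X$.

Choose $r>0$ so that the closed $r$-neighborhood $Z'$ of $Z$ lies in $\operatorname{int}X$. By compactness, $Z'$ lies in the convex hull of finitely many interior points. So there is $K_0$ such that every point of $Z'$ is the mean of a belief $\nu\le K_0\mu_0$.

We verify (S) with $\phi(t)=t$. The case $\mu=\eta$ is trivial. Otherwise, put $d=W(\mu,\eta)\ge|\bar\mu-\bar\eta|$, and let $z$ be given by (R) for $x=\bar\mu$. Set
$$s=\frac d{r+d},\qquad z'=z+\frac rd(\bar\mu-\bar\eta)\in Z',$$
and take $\nu\le K_0\mu_0$ with mean $z'$.

The belief $(1-s)\eta+s\nu$ has mean $(1-s)\bar\mu+sz$. Its payoff is therefore at least $V(\mu)-Ad/r$. Hence (S) holds with $K=\max\{1,K_0,1/r,A/r\}$.

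Let $q$ be a Lipschitz optimal price from Theorem 2. Its convex envelope $\check q$ is also optimal. As in Appendix A.4, $(\check q)_{K'}$ is optimal and Lipschitz. It is convex because it is a partial infimum of a jointly convex function. ∎

### A.6 Proof of Theorem 4

We start with the geometric consequence of balancedness.

**Lemma 6.** *Let $C\subset X$ be a convex body and let $x\in\operatorname{int}C$. Define*
$$g(\omega)=1-\min\{t\ge0:\omega-x\in t(C-x)\}.$$
*Then $g$ is concave and $\mathbb E_{\mu_0}[g\mid C]\ge\theta$. If $g(b)\ge\theta$, then $b\in\theta x+(1-\theta)C$.*

*Proof.* The last claim follows from the definition.

The gauge of $C-x$ is the supremum of countably many linear functions. Hence $g=\inf_jg_j$ for distinct affine functions $g_j$ that are non-negative on $C$ and equal one at $x$. In particular, $g$ is concave.

Put $g^J=\min_{j\le J}g_j$. The sets $C_j=\{\omega\in C:g^J(\omega)=g_j(\omega)\}$, for $j\le J$, are compact and convex. They cover $C$, overlap in null sets, and all contain $x$. Those with empty interior are null. On each of the others, balancedness gives
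$$\mathbb E_{\mu_0}[g_j\mid C_j]\ge\theta g_j(x)=\theta.$$
Thus $\mathbb E_{\mu_0}[g^J\mid C]\ge\theta$. Let $J\to\infty$. ∎

We prove part 3 first and then deduce parts 1 and 2.

*Step 1: piecewise affine prices.* Let $v$ be continuous and let $\epsilon>0$. Cover $X$ by finitely many convex bodies $K_i\subset X$, on each of which $v$ varies by at most $\epsilon$. Put
$$c_i=\max_{K_i}v,\qquad w(x)=\max\{c_i:x\in K_i\}.$$
Then $w$ is upper semi-continuous and $v\le w\le v+\epsilon$.

Consider functions $P=\max_i\ell_i$, where each $\ell_i$ is affine and $\ell_i\ge c_i$ on $K_i$. They are feasible for $w$, and
$$\int_{K_i}|\ell_i-c_i|\,d\mu_0\le\mu_0(P)-\min v.$$
The left side is a norm of $\ell_i-c_i$ on the finite-dimensional space of affine functions. Therefore some such $P$ minimizes $\mu_0(P)$.

We show that this $P$ is an optimal price for $w$. Let $q$ be any Lipschitz price that is feasible for $w$. The epigraph of $\check q$ is disjoint from the open convex set $\operatorname{int}K_i\times(-\infty,c_i)$. A separating hyperplane cannot be vertical, because $\operatorname{int}K_i\subset X$. It is therefore the graph of an affine function that lies below $\check q$ on $X$ and above $c_i$ on $K_i$.

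The maximum of these affine functions is a competitor to $P$, so $\mu_0(P)\le\mu_0(q)$. By (D), $P$ is optimal for $w$. In particular, $\mu_0(P)\le\widehat V(\mu_0)+\epsilon$.

*Step 2: contact points.* Let $\ell$ be one of the $\ell_i$ for which the cell $C=\{\omega\in X:P(\omega)=\ell(\omega)\}$ has non-empty interior. This cell is a convex body. Let $T$ be the set on which two distinct functions among the $\ell_i$ agree. It lies in finitely many hyperplanes, so $\mu_0(T)=0$.

Let $\tau$ be an optimal signal for $w$. For $\tau$-almost every $\mu$, we have $\mu(T)=0$ and, by (CS) and Jensen's inequality,
$$w(\bar\mu)=P(\bar\mu)=\mu(P).$$
For such a $\mu$, choose $j$ with $\ell_j(\bar\mu)=P(\bar\mu)$. Then $\mu(P-\ell_j)=0$, so $\mu$ is concentrated on $\{P=\ell_j\}$. Since $\mu(T)=0$, it follows that $\mu(C)\in\{0,1\}$. Consequently, $\mu_0(\cdot\mid C)$ is the average of $\mu$ under $\tau$ conditioned on $\mu(C)=1$.

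Fix $x\in\operatorname{int}C$ and take $g$ from Lemma 6. A set of these posteriors with positive $\tau$-measure satisfies $\mu(g)\ge\theta$. Let $b$ be the mean of one of them. By concavity, $g(b)\ge\theta$. Hence, for some $z\in C$,
$$b=\theta x+(1-\theta)z,\qquad P(b)=w(b).$$

*Step 3: the estimate.* Since $P$ is affine on $C$,
$$\theta P(x)+(1-\theta)P(z)=w(b)\le v(\theta x+(1-\theta)z)+\epsilon.$$
For any $y\in X$, convexity and $P\ge v$ give
$$\theta P(y)+(1-\theta)P(z)\ge v(\theta y+(1-\theta)z).$$
Let $F(x,y)$ denote the right side of (4.1). Subtracting the two inequalities yields
$$P(x)-P(y)\le F(x,y)+\kappa\epsilon.$$

The interiors of the cells cover the dense set $\operatorname{int}X\setminus T$, and both $P$ and $F$ are continuous. So the inequality holds for all $x,y\in X$.

Let $\epsilon\downarrow0$ and apply Lemma 2. The resulting convex optimal price satisfies (4.1). It is therefore continuous, with $\operatorname{osc}p\le\kappa\operatorname{osc}v$. This proves part 3.

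*Step 4: part 1.* The continuous functions $v_n(x)=\max_y\{v(y)-n|x-y|\}$ decrease to $v$ and satisfy $\operatorname{osc}v_n\le\operatorname{osc}v$.

The corresponding values converge to $\widehat V(\mu_0)$, by the standard argument also used by DK. Indeed, let $\tau_n$ be optimal for $v_n$, and let the signal $\tau$ be a limit point of this sequence. For every $j$,
$$\widehat V(\mu_0)\le\lim_n\int v_n(\bar\mu)\,d\tau_n\le\int v_j(\bar\mu)\,d\tau .$$
As $j\to\infty$, the right side decreases to $\int v(\bar\mu)\,d\tau\le\widehat V(\mu_0)$.

The prices that part 3 gives for the $v_n$ are feasible for $v$. Apply Lemma 2 to them with the constant function $F=\kappa\operatorname{osc}v$.

*Step 5: part 2.* Let $p$ be the price from part 1, and let $\underline p\le p$ be its lower semi-continuous hull. By Theorems 7.4 and 7.5 in Rockafellar (1970), $\underline p$ is convex, agrees with $p$ on $\operatorname{int}X$, and satisfies
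$$\underline p(x)=\lim_{s\downarrow0}p((1-s)x+sz)\quad\text{for all }x\in X,\ z\in\operatorname{int}X.$$
Since $p\ge v$, the hypothesis of part 2 gives $\underline p\ge v$ on all of $X$.

Hahn's insertion theorem states that, on a metric space, a continuous function can be placed between an upper semi-continuous function and a lower semi-continuous majorant of it. Choose a continuous $\tilde v$ with
$$v\le\tilde v\le\min\{\underline p,\sup v\}.$$
The value of persuasion for $\tilde v$ is at least $\widehat V(\mu_0)$ and at most $\mu_0(\underline p)\le\widehat V(\mu_0)$. Hence the continuous convex price that part 3 gives for $\tilde v$ is optimal for $v$. Its oscillation is at most $\kappa\operatorname{osc}\tilde v\le\kappa\operatorname{osc}v$. ∎

### A.7 Proof of Proposition 2

*Part 1.* Fix $C$ and put $\eta=\mu_0(\cdot\mid C)$. Since $\kappa\ge1$, it suffices to consider non-constant affine $\ell$ with $\min_C\ell=0$.

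For $c>1$, let $v=\min\{\ell,c\,\eta(\ell)\}$. This function is concave, so $\widehat V(\eta)=V(\eta)$. Also, $V(\mu)=\mu(\ell)$ for all beliefs $\mu\le c\eta$. By Lemma 3, every optimal price equals $\ell$ $\eta$-almost everywhere. Since $\eta$ has full support on $C$, the price in the hypothesis satisfies
$$\max_C\ell\le\operatorname{osc}p\le\kappa\operatorname{osc}v\le\kappa c\,\eta(\ell).$$
Let $c\downarrow1$.

*Part 2.* Since $N\ge2$, the ball contains infinitely many pairwise disjoint caps
$$C_n=\{x\in X:\ell_n(x)\ge0\},\qquad\ell_n(x)=e_n\cdot x-1+h_n,$$
where $|e_n|=1$ and $0<h_n<1$. Choose $t_n\in(0,h_n)$ so that $L_n=\phi(t_n)/t_n\ge n/h_n$. Define
$$v=\sup_nL_n\min\{\ell_n^+,t_n\},\qquad q=\sum_nL_n\ell_n^+ .$$
Because $L_n\min\{t,t_n\}\le\phi(t)$ for all $t\ge0$, the function $v$ has modulus $\phi$.

Before normalization, let the prior density equal one outside the sets $\{\ell_n>t_n/4\}$. On the $n$th such set, let it be a constant in $(0,1]$ small enough that $\eta_n=\mu_0(\cdot\mid C_n)$ satisfies $\eta_n(\ell_n)\le t_n/2$. Then
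$$V(\mu)=\mu(L_n\ell_n)\quad\text{for all beliefs }\mu\le2\eta_n.$$

Applying Jensen's inequality to each term of $q$ gives $V(\mu)\le\mu(q)$. So no signal earns more than $\mu_0(q)$. The signal that reveals which cap contains the state, if any, earns at least $\sum_n\mu_0(C_n)\eta_n(L_n\ell_n)=\mu_0(q)$. It is therefore optimal.

Suppose $p$ is an optimal price. Each $\eta_n$ is an atom of this signal, so (CS) gives $\eta_n(p)=V(\eta_n)$. By Lemma 3, $p=L_n\ell_n$ almost everywhere on $C_n$. Hence $\sup p\ge L_nh_n\ge n$ for every $n$, which contradicts boundedness. ∎
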